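# On the Minty Condition and Strategy-Proofness in Bayesian Auction Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for gradient-based learning usually rest on monotonicity or on the weaker Minty condition. Bichler et al. (2023) found that the second-price auction satisfies the Minty condition, while the first-price auction does not. We ask which other auctions satisfy it. For a broad class of deterministic auctions, with asymmetric, correlated and multidimensional private values, we prove that a regular equilibrium satisfies the condition, even locally, only if it is ex-post incentive compatible. If it is also efficient, its payments are Groves payments. When all bidders share one bid function, the answer changes: the rank-based auctions that satisfy the condition for every prior have laddered payments, and some of them are not strategy-proof. If a bidder's price depends on her own bid, the weak Minty condition also fails for every parameter, and no smooth Lyapunov function exists.

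## 1 Introduction

Auction theory distinguishes formats in which a bidder can ignore her competitors from formats in which she must predict them. The second-price auction and its Vickrey–Clarke–Groves (VCG) extensions are of the first kind. Most auctions in use are of the second kind. Their analysis relies on Bayes–Nash equilibrium (BNE), which is increasingly computed by gradient-based learning (Bichler et al. 2021).

### 1.1 Learning and the Minty condition

The Minty condition, also called variational stability, requires that the joint payoff gradient never point away from the equilibrium. It underlies convergence results for dual averaging and extragradient-type methods (Mertikopoulos and Zhou 2019, Song et al. 2020). In general games it is much weaker than the existence of dominant strategies. For example, every equilibrium of a monotone game satisfies it.

### 1.2 The Minty condition in auctions

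Bichler et al. (2023) expressed the equilibrium problem of an auction as a variational inequality over bid functions. They showed that the condition separates the two textbook formats: it holds for second-price payments and fails for first-price payments.

This raises a design question. Could a different payment rule, prior or number of bidders give a non-truthful auction that satisfies the Minty condition? Or does the second-price auction satisfy it only because it is strategy-proof?

### 1.3 Contributions

First, we show that for bidders with separate strategies the Minty condition reduces to strategy-proofness (Theorem 4.1). The result covers $k$-th price, all-pay, position, multi-unit and first-price combinatorial auctions, with any bounded, continuous and positive joint density. It applies to equilibria that are diffeomorphisms, and it needs the condition only near the equilibrium.

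Second, we study a bid function shared by all bidders. Here the condition is weaker. Among single-item auctions in which losers pay nothing, it still singles out the second-price auction. Among all rank-based auctions, it leads to a larger family that we call ladder auctions (Theorem 5.1).

Third, we examine other sufficient conditions for convergence. If prices depend on the bidder's own bid, the weak Minty condition and all smooth Lyapunov functions fail (Theorem 5.2). No rank-based auction in which zero bids lead to zero payments is quasi-monotone (Proposition 5.1).

The proofs share one idea. Part of a bidder's gradient comes from near-ties and is proportional to the density of bids. This density can be made arbitrarily large while the bids barely move. An inequality between integrals then forces an inequality at each tie.

## 2 Related Literature

Earlier results on the *Minty condition in auctions* concern particular formats. Bichler et al. (2023) give a local violation for the first-price auction with two uniform bidders, and counterexamples to quasi-monotonicity for both textbook formats. Höhener and Bichler (2026) prove local failure in a family of Bertrand games. The strongest result we know is Proposition 2.8 of Bichler, Hierhager and Höhener (2026). It shows that the first-price auction violates every continuously weighted Minty condition in every $C^1$-neighborhood of the equilibrium, for every continuous positive density. We know of no earlier characterization of the auctions that satisfy the condition.

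*Convergence* can hold without the condition. Bichler, Hierhager and Höhener (2026) prove global convergence of symmetric gradient play in first-price and related auctions, with the sup-norm distance as a Lyapunov functional. Theorem 5.2 shows that no smooth functional could replace it in the first-price auction. Ahunbay and Bichler (2025) and Bürgermeister et al. (2026) study time averages through notions of correlated equilibrium.

In *mechanism design*, Green and Laffont (1977) and Holmström (1979) derive Groves payments from efficiency and strategy-proofness. Corollary 4.1 replaces the latter by a stability condition. Our passage from local to global incentive constraints follows a familiar pattern (Carroll 2012, Archer and Kleinberg 2014). Our assumption on payments is a cellwise version of the non-decreasing payment rules of Bosshard et al. (2018). Ladder auctions generalize the truthful laddered auction of Aggarwal et al. (2006).

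Two *techniques* are borrowed. The splitting of the gradient into a tie term and a direct term, and perturbations with two slopes, appear in the works on the Minty condition cited above. The use of rapid oscillations to change the weak limit of a nonlinear expression is classical (Tartar 1979).

## 3 Preliminaries

### 3.1 Abstract setting

There are $n$ bidders. Bidder $i$ has a type $x_i\in\mathcal X_i$ and submits a bid $b_i\in B_i$, where both sets are bounded, open and convex in $\mathbb R^{m_i}$. The type profile $X$ has a bounded, continuous and positive density $f$. With allocation $q_i(b)\in\mathbb R^{m_i}$ and payment $p_i(b)$, her utility is
$$u_i(b,x_i)=\langle x_i,q_i(b)\rangle-p_i(b).$$

We call the auction *polyhedral* if finitely many hyperplanes, the *walls*, cut the space of bid profiles into open cells such that the following hold.

- **(A1)** On each cell, $q_i$ is constant and $p_i$ is the restriction of a globally $C^1$ function.
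- **(A2)** Off the walls, $\langle q_i(b)-q_i(b_i',b_{-i}),\,b_i-b_i'\rangle\ge0$.
- **(A3)** On each cell, $\nabla_{b_i}p_i\ge0$ componentwise.

Condition (A2) holds whenever the allocation maximizes declared welfare. Condition (A3) says that raising a bid within a cell does not lower the price. All formats named in Section 1.3 are polyhedral, as is VCG.

A strategy $\beta_i$ is *regular* if it is a $C^1$-diffeomorphism from $\mathcal X_i$ onto an open subset of $B_i$. Regular profiles avoid the walls almost surely, so tie-breaking plays no role. Let $U_i(\beta)=\mathbb E[u_i(\beta(X),X_i)]$, and let $DU_i(\beta)[d]$ be its derivative with respect to $\beta_i$ in direction $d$.

**Problem 1 (Minty).** Find a regular profile $\beta^*$ such that
$$\sum_{i=1}^n DU_i(\beta)[\beta_i-\beta_i^*]\le0 \tag{1}$$
for all regular profiles $\beta$ at which the derivatives exist.

Only the sum is restricted, so one bidder's term may offset another's. Our necessity result needs (1) only on a small set of profiles. Write $\Omega_i=\beta_i^*(\mathcal X_i)$ and $\Omega=\prod_i\Omega_i$. An *$\eta$-deformation* is a $C^1$-diffeomorphism $\Phi_i$ of $\Omega_i$ that is the identity outside some closed ball in $\Omega_i$ of radius at most $\eta$. We call $\beta^*$ a *local Minty solution* if, for some $\eta>0$, (1) holds whenever every $\beta_i$ equals $\Phi_i\circ\beta_i^*$ for an $\eta$-deformation $\Phi_i$.

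This property follows from (1) on any sup-norm neighborhood of $\beta^*$. For scalar bids it also follows from (1) on any $W^{1,1}$-neighborhood.

Finally, $\beta^*$ is *ex-post incentive compatible* if
$$u_i(\beta^*(x),x_i)\ge u_i(\beta^*(x_i',x_{-i}),x_i) \tag{2}$$
for all $i$, $x$ and $x_i'$ such that neither bid profile lies on a wall. In words, the auction is strategy-proof once each bid $\beta_i^*(x_i)$ is relabeled as $x_i$.

### 3.2 Symmetric auctions with independent private values

Now let $n\ge2$ values be drawn independently from a distribution $F$ with a continuous positive density $f$ on $[0,1]$. In a *rank auction*, the bidder of rank $k$ receives the quantity $\alpha_k$, where $\alpha_1\ge\dots\ge\alpha_n$ and $\alpha_1>\alpha_n$. She pays $p_k(b,y)$, where $b$ is her bid and $y_1\ge\dots\ge y_{n-1}$ are the opposing bids. We assume that $p_k\in C^1(\mathbb R^n)$, and that $\partial_bp_k\ge0$ at bids in $[0,1]$ for which her rank is $k$.

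Following Bichler et al. (2023), let $V=W^{1,1}(0,1)$ and
$$\mathcal B_\delta=\{\beta\in V:\ \beta(0)=0,\ \beta\le1,\ \beta'\ge\delta\},\qquad \mathcal B_{0+}=\bigcup_{\delta>0}\mathcal B_\delta .$$
To include the all-pay equilibrium, we also use the larger class $\mathcal B$ in which $\beta'$ needs a positive lower bound only on each compact subset of $(0,1)$. We write $DU(\beta)[d]$ for one bidder's derivative when everybody uses $\beta$.

**Problem 2 (Symmetric Minty).** Find $\beta^*\in\mathcal B$ such that
$$DU(\beta)[\beta-\beta^*]\le0 \tag{3}$$
for all $\beta\in\mathcal B$ at which the derivative exists.

We call $\beta^*$ a *local symmetric Minty solution* if (3) holds for all $\beta\in\mathcal B$ that lie in some $V$-neighborhood of $\beta^*$ and agree with $\beta^*$ near $0$ and $1$. If $\beta^*\in\mathcal B_{0+}$, all these test functions lie in $\mathcal B_{0+}$.

## 4 Polyhedral sealed-bid auctions

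Write each wall as $H=\{\ell_H=0\}$, where $\ell_H$ is affine with unit gradient $\nu=(\nu_1,\dots,\nu_n)$. Let $S_H=\{i:\nu_i\ne0\}$ be the set of bidders involved in it. A point of $H$ is *simple* if it lies on no other wall. At such a point, $[\,\cdot\,]$ denotes the jump from the side $\ell_H<0$ to the side $\ell_H>0$.

For $i\in S_H$, (A2) gives $\langle[q_i],e\rangle\ge0$ whenever $\langle\nu_i,e\rangle>0$. Hence
$$[q_i](b)=c_i(b)\,\nu_i, \tag{4}$$
where $c_i\ge0$ is locally constant on the simple points.

For a regular profile put $r_j=|\det D\beta_j^{-1}|$, extended by zero. The bids have density $f(\beta^{-1}(b))\prod_jr_j(b_j)$, and $\int r_j=|\mathcal X_j|$.

Let $\|\varrho\|_{\rm sl}$ be the supremum of the integrals of a function $\varrho\ge0$ over hyperplanes. In dimension one this is $\sup\varrho$. For $j\in S_H$, surface measure on $H$ is $|\nu_j|^{-1}$ times surface measure on the $b_j$-section, times $\mathrm db_{-j}$. Therefore
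$$\int_H\prod_l\varrho_l(b_l)\,\mathrm dS\le|\nu_j|^{-1}\|\varrho_j\|_{\rm sl}\prod_{l\ne j}\|\varrho_l\|_{L^1}. \tag{5}$$

**Lemma 4.1.** *Let $\beta$ be regular and let $d$ be continuous with compact support in $\mathcal X_i$. With $x=\beta^{-1}(b)$,*
$$DU_i(\beta)[d]=\sum_H\int_H[u_i](b,x_i)\,\langle\nu_i,d(x_i)\rangle\,f(x)\prod_jr_j(b_j)\,\mathrm dS-\mathbb E\big\langle\nabla_{b_i}p_i(\beta(X)),d(X_i)\big\rangle. \tag{6}$$

*Proof.* For almost every $b_{-i}$, the walls involving $i$ have distinct hyperplanes as sections, and the other walls have empty sections. Fix such a $b_{-i}$ and move $b_i$ to $b_i+td(x_i)$. The utility changes by the integral of its derivative within cells, plus the jumps at the walls crossed. The first contribution gives the last term of (6).

The bids that cross $H$ form a layer of thickness $|t\langle\nu_i,d\rangle|/|\nu_i|+o(t)$, and the sign of $t\langle\nu_i,d\rangle$ gives the direction of crossing. The bids that cross two walls have measure $O(t^2)$. This gives the wall terms for fixed $b_{-i}$.

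Since $r_i$ is bounded on the image of the support of $d$, the difference quotients, integrated over $x_i$, are bounded uniformly in $b_{-i}$. Dominated convergence completes the proof. ∎

### 4.1 Concentrating bids at a wall

The next lemma extracts from (1) an inequality for one bidder, one type and one wall.

**Lemma 4.2.** *Let $\beta^*$ be a local Minty solution with radius $\eta$. Let $\hat b\in H\cap\Omega$ be simple, $\hat x=(\beta^*)^{-1}(\hat b)$ and $i\in S:=S_H$. For $j\notin S$, let $\beta_j=\Phi_j\circ\beta_j^*$ with arbitrary $\eta$-deformations $\Phi_j$. Then, for all $y$ near $\hat x_i$,*
$$\langle\nu_i,\hat b_i-\beta_i^*(y)\rangle\int[u_i]\big((\hat b_S,\beta_{-S}(x_{-S})),y\big)\,f(y,\hat x_{S\setminus i},x_{-S})\,\mathrm dx_{-S}\le0. \tag{7}$$

*Proof.* For $j\in S$, choose a closed ball $O_j\subset\Omega_j$ of radius at most $\eta$ centered at $\hat b_j$. For $j\notin S$, let $O_j$ be the ball of $\Phi_j$. If $\beta_i^*(y)$ is interior to $O_i$, we can deform $\beta_i^*$ within $O_i$ to a strategy $\beta_i$ with $\beta_i(y)=\hat b_i$. Put $\beta_j=\beta_j^*$ for the other $j\in S$. For $b_S$ with $\ell_H(b_S)=0$, define
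$$K(b_S,x_S)=\sum_{j\in S}\langle\nu_j,b_j-\beta_j^*(x_j)\rangle\int[u_j]\big((b_S,\beta_{-S}(x_{-S})),x_j\big)f(x)\,\mathrm dx_{-S}.$$
At $(\hat b_S,\beta_S^{-1}(\hat b_S))$ only the term $j=i$ survives, and it equals the left side of (7). For almost every $x_{-S}$, the point $(\hat b_S,\beta_{-S}(x_{-S}))$ is simple. So $K$ is continuous there, by dominated convergence.

Suppose that (7) fails. Choose concentric balls $O_j'\subset O_j$, $j\in S$, of a radius $\eta'$ so small that their product $O'$ has two properties:

- $K\ge c>0$ whenever $b_S\in O'$ lies on $H$ and $\beta_S(x_S)\in O'$.
- No other wall $H'$ with $S_{H'}\subset S$ meets $O'$.

Let $\varphi_{j,\varepsilon}$ be the standard radial mollifier of radius $\varepsilon<\eta'$ centered at $\hat b_j$. For a small fixed $\kappa>0$, compose each $\beta_j$, $j\in S$, with the radial diffeomorphism whose inverse has Jacobian determinant
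$$1-\kappa\varphi_{j,\eta'}+\kappa\varphi_{j,\varepsilon}.$$
This map is the identity outside $O_j'$, so the resulting profile must satisfy (1). Its factors $r_j^\varepsilon$ obey $c'\varphi_{j,\varepsilon}\le r_j^\varepsilon\le C(1+\varphi_{j,\varepsilon})$ on $O_j$, for $j\in S$. All constants are independent of $\varepsilon$.

Insert (6) into (1). The payment terms are bounded. The part of $H$ with $b_S\in O'$ contributes at least a positive constant times
$$\int_{\{\ell_H(b_S)=0\}}\prod_{j\in S}\varphi_{j,\varepsilon}(b_j)\,\mathrm dS,$$
which by scaling is a positive multiple of $1/\varepsilon$.

It remains to bound the rest of the term of each bidder $l$ on each wall $H'$ with $l\in S_{H'}$, including $H'=H$. Its integrand vanishes unless $b_l\in O_l$, and is bounded in absolute value by $C\prod_jr_j^\varepsilon$. At every remaining point, some $j\in S_{H'}$ satisfies $j\notin S$ or $b_j\notin O_j'$. For this $j$ we have $r_j^\varepsilon(b_j)=r_j(b_j)$.

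Let $R>\max_j\sup_{O_j}r_j$. Where $r_j\le R$, (5) with index $j$ gives the bound $CR$. Where $r_j>R$, we have $j\ne l$, and (5) with index $l$ gives the bound $C\varepsilon^{-1}\int_{\{r_j>R\}}r_j$. As $R$ is arbitrary, the rest is $o(1/\varepsilon)$. The sum in (1) therefore tends to $+\infty$, a contradiction. ∎

Inequality (7) still averages over the bidders outside $S$. The following lemma removes this average without assuming independence.

**Lemma 4.3.** *Let $\mu$ be a finite measure with positive density on a product of some of the sets $\Omega_j$. Let $\psi$ be bounded, and continuous off finitely many hyperplanes. If $\int\psi\circ\Phi\,\mathrm d\mu=0$ for every product $\Phi$ of $\eta$-deformations, then $\psi=0$ off these hyperplanes.*

*Proof.* We use induction on the number of factors. With no factors the claim is trivial. Write the variables as $(z_1,z')$. Call $z_1$ good if it avoids those hyperplanes that involve only the first factor.

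Let $O$ be an open ball of radius at most $\eta$ with closure in the first factor, and let $v,w\in O$ be good. There are deformations within this ball that converge pointwise on $O$ to the constant $v$, and others that converge to $w$. Passing to both limits and subtracting gives
$$\int_{\{z_1\in O\}}\big(\psi(v,\Phi'(z'))-\psi(w,\Phi'(z'))\big)\,\mathrm d\mu=0$$
for every product $\Phi'$ of deformations of the other factors. By induction, $\psi(v,\cdot)=\psi(w,\cdot)$ almost everywhere.

The first factor is connected, so this equality extends to all good $v,w$. Applying the induction hypothesis once more, with the identity in the first factor, gives $\psi(v,\cdot)=0$ almost everywhere. Continuity gives the claim. ∎

### 4.2 Minty solutions and incentive compatibility

**Theorem 4.1.** *In a polyhedral auction, every regular local Minty solution $\beta^*$ is ex-post incentive compatible.*

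*Conversely, let $\beta^*$ be regular and ex-post incentive compatible, and let each $\beta_i^*$ be scalar or affine. Then each summand of (1), where it exists, is nonpositive at every regular profile with values in $\Omega$.*

*Proof.* Let $\beta^*$ be a local Minty solution. We use the notation of Lemma 4.2.

*Step 1: equilibrium utilities do not jump.* The first factor in (7) takes both signs for $y$ arbitrarily close to $\hat x_i$. The integral is continuous in $y$, so it vanishes at $y=\hat x_i$. This holds for all deformations of the bidders outside $S$. Lemma 4.3 gives $[u_i](\hat b,\hat x_i)=0$. Together with (4), we obtain
$$[u_i](\hat b,y)=c_i(\hat b)\,\langle\nu_i,y-\hat x_i\rangle \tag{8}$$
for every simple $\hat b\in H\cap\Omega$, every $i\in S_H$ and every type $y$.

*Step 2: within a cell, payments do not depend on the bidder's own bid.* Let $v$ be a smooth vector field with nonnegative components, supported in a small ball in $\Omega_i$. Test (1) with $\beta_i=(\mathrm{Id}+tv)\circ\beta_i^*$ and $\beta_{-i}=\beta_{-i}^*$.

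The direction $\beta_i-\beta_i^*$ is $O(t)$, and so are the jumps, by (8). By (5), the wall terms are $O(t^2)$. Hence
$$-t\,\mathbb E\big\langle\nabla_{b_i}p_i(\beta^*(X)),v(\beta_i^*(X_i))\big\rangle+o(t)\le0 .$$
Letting $t\uparrow0$ shows that the expectation is nonpositive. By (A3), continuity and $f>0$, we get $\nabla_{b_i}p_i=0$ on $\Omega$ off the walls.

*Step 3: allocations jump in the right direction.* Suppose that $c_i(\hat b)>0$. Insert (8) into (7) with $\beta_{-S}=\beta_{-S}^*$. The integral of $c_if$ is positive, so
$$\langle\nu_i,\beta_i^*(y)-\hat b_i\rangle\,\langle\nu_i,y-\hat x_i\rangle\ge0\qquad\text{for }y\text{ near }\hat x_i. \tag{9}$$

*Step 4: no misreport is profitable.* Fix $b_{-i}\in\Omega_{-i}$ as in the proof of Lemma 4.1. The walls pull back under $\beta_i^*$ to $C^1$ hypersurfaces in $\mathcal X_i$, whose pairwise intersections have codimension two. Fix $x_i$ outside them. Apply Sard's theorem to the radial projection from $x_i$. For almost every $x_i'$, the segment from $x_i$ to $x_i'$ meets the hypersurfaces transversally and one at a time, hence finitely often.

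Move the report along this segment, and put $e=x_i'-x_i$. By Step 2, the utility of type $x_i$ is constant between crossings. At a crossing $\hat x_i=x_i+te$, orient the wall so that $\ell_H$ increases. By (8), the utility jumps by $-tc_i\langle\nu_i,e\rangle$.

If $c_i>0$, then (9) with $y=\hat x_i+se$ and small $s>0$ gives $\langle\nu_i,e\rangle\ge0$. So no jump is positive. This proves (2) on a dense set, and continuity within cells proves it in general.

*The converse.* Fix $x_i$ and $b_{-i}\in\Omega_{-i}$, and define $x_i'$ by $\beta_i^*(x_i')=\beta_i(x_i)$. Let $\beta_i^t=(1-t)\beta_i^*+t\beta_i$ for $0<t<1$. Since $\beta_i^*$ is scalar or affine, $\beta_i^t(x_i)=\beta_i^*(y)$ for some $y$ on the segment from $x_i$ to $x_i'$.

Suppose that $y\ne x_i'$ and that both reports avoid the walls. Let $\Delta q$ and $\Delta p$ be the changes caused by reporting $x_i'$ instead of $y$. By (2),
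$$\langle y,\Delta q\rangle\le\Delta p\le\langle x_i',\Delta q\rangle .$$
Thus $\langle x_i'-x_i,\Delta q\rangle\ge0$, and so $\langle x_i,\Delta q\rangle\le\langle y,\Delta q\rangle\le\Delta p$. Type $x_i$ therefore weakly prefers $\beta_i^t(x_i)$ to $\beta_i(x_i)$.

For almost every $t$, the walls are avoided almost surely, because $\ell_H$ is affine in $t$ and almost surely nonzero at $t=1$. Hence $U_i(\beta_i^t,\beta_{-i})\ge U_i(\beta)$ for almost every $t$. Letting $t\uparrow1$ proves the claim. ∎

For scalar bids, the local Minty condition, the Minty condition on all of $\Omega$, and ex-post incentive compatibility are therefore equivalent.

**Corollary 4.1.** *Suppose that a regular local Minty solution almost surely selects a welfare-maximizing allocation from a fixed finite set. Then there are functions $h_i$ such that, almost everywhere,*
$$p_i(\beta^*(x))=h_i(x_{-i})-\sum_{j\ne i}\langle x_j,q_j(\beta^*(x))\rangle .$$

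*Proof.* This is the standard envelope argument. Fix almost any $x_{-i}$. By (2), bidder $i$'s equilibrium utility agrees almost everywhere with a convex function of $x_i$ whose gradient is $q_i$. Maximal welfare is also convex in $x_i$, with the same gradient almost everywhere. The two functions differ by a constant. ∎

**Remark 4.1.** Reweighting does not avoid the theorem. Multiply the directions in (1) by bounded, continuous, positive weights $\omega_i(x_i,\beta_i(x_i))$. This only inserts a positive factor into (7) and into the expectation in Step 2, so the conclusion is the same.

## 5 Symmetric rank auctions

We turn to the setting of Section 3.2. A bidder who overtakes the $k$-th highest opponent gains the quantity $a_k=\alpha_k-\alpha_{k+1}$ and pays the additional amount
$$\tau_k(y)=p_k(y_k,y)-p_{k+1}(y_k,y).$$
Let $\mu^+$ be a distribution on $[b,1]$ and $\mu^-$ a distribution on $[0,b]$. Write $\bar\tau_k(b;\mu^+,\mu^-)$ for the mean of $\tau_k(y)$ when $y$ consists, in sorted order, of $k-1$ draws from $\mu^+$, the bid $b$, and $n-1-k$ draws from $\mu^-$, all independent. Put
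$$w_k(s)=\binom{n-2}{k-1}(1-s)^{k-1}s^{n-1-k},\qquad a(s)=\sum_{k=1}^{n-1}a_kw_k(s).$$
The $w_k$ form a basis of the polynomials of degree at most $n-2$, and $a>0$ on $(0,1)$.

For $\beta\in\mathcal B$, let $\mu_x^+$ and $\mu_x^-$ be the laws of $\beta(X_1)$ given $X_1>x$ and given $X_1<x$. Define the tie term
$$J_\beta(x)=(n-1)f(x)\sum_{k=1}^{n-1}w_k(F(x))\big(a_kx-\bar\tau_k(\beta(x);\mu_x^+,\mu_x^-)\big).$$
Let $M_\beta(x)\ge0$ be the expectation of $\partial_bp_k$, at the realized rank $k$, for a bidder with value $x$. In the first-price auction, $J_\beta=(x-\beta)G'$ and $M_\beta=G$, where $G=F^{n-1}$.

**Lemma 5.1.** *For $\beta\in\mathcal B$ and bounded $d$ with compact support in $(0,1)$,*
$$DU(\beta)[d]=\int_0^1A_\beta\,d\;\mathrm dF,\qquad A_\beta:=\frac{J_\beta}{\beta'}-M_\beta. \tag{10}$$
*If $\beta\in\mathcal B_{0+}$, the condition on the support is unnecessary. The functions $J_\beta$ and $M_\beta$ are continuous and depend continuously on $\beta$ in the sup-norm. If the payments are $C^2$, then*
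$$|J_\gamma(x)-J_\beta(x)|+|M_\gamma(x)-M_\beta(x)|\le C\big(|\gamma(x)-\beta(x)|+\|\gamma-\beta\|_{L^1}\big). \tag{11}$$

*Proof.* Up to a term independent of $b$, the utility from bidding $b$ is
$$\sum_k\chi_{\{y_k<b\}}(a_kx-\tau_k(y))-\int_0^b\partial_bp(b',y)\,\mathrm db',$$
where $p$ is the payment at the current rank. The $k$-th highest opposing value has density $(n-1)fw_k(F)$. The expectation of the sum is therefore
$$\int_0^{\beta^{-1}(b)}\big(J_\beta(z)+(n-1)f(z)a(F(z))(x-z)\big)\,\mathrm dz, \tag{12}$$
with $\beta^{-1}$ extended by constants.

Expected utility is thus locally Lipschitz in $b\in(0,\beta(1))$, uniformly in $x$. It is Lipschitz on bounded sets if $\beta\in\mathcal B_{0+}$. Its derivative at $b=\beta(x)$ is $A_\beta(x)$ wherever $\beta'(x)$ exists. Dominated convergence gives (10).

Finally, $J_\beta/f$ and $M_\beta$ are expectations, over independent opposing values, of continuous functions of the bids. These functions are Lipschitz if the payments are $C^2$. The ranks depend only on the values, and not on $\beta$. This gives the continuity claims and (11). ∎

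A staircase perturbation amplifies the tie term while leaving the bids almost unchanged.

**Lemma 5.2.** *Let $\beta\in\mathcal B$, $I=[x_1,x_2]\subset[0,1]$ and $\lambda>0$. There are $\beta_N\in\mathcal B$, equal to $\beta$ outside $I$, such that $\beta_N\to\beta$ uniformly, $\|\beta_N-\beta\|_V\le3(\beta(x_2)-\beta(x_1))$, and*
$$A_{\beta_N}\rightharpoonup A_\beta+\lambda\chi_I\frac{J_\beta}{\beta'} \tag{13}$$
*weak-star in $L^\infty$ on compact subsets of $(0,1)$. If $\beta\in\mathcal B_{0+}$, then $\beta_N\in\mathcal B_{0+}$ and the convergence holds in $L^\infty(0,1)$.*

*Proof.* Put $\varepsilon=\sqrt{\lambda/(1+\lambda)}$ and divide $I$ into $2N$ equal pieces. On $I$ set $\beta_N'=c_N(1\pm\varepsilon)\beta'$ with alternating signs, where $c_N$ preserves the total increase over $I$.

The alternating signs converge weak-star to zero. Hence $c_N\to1$ and $\beta_N\to\beta$ uniformly. The bound in $V$ holds because both functions increase by the same amount on $I$. The mean of $1/(1+\varepsilon)$ and $1/(1-\varepsilon)$ is $1+\lambda$, so $1/\beta_N'\rightharpoonup(1+\lambda\chi_I)/\beta'$. By Lemma 5.1, $J_{\beta_N}$ and $M_{\beta_N}$ converge uniformly, which gives (13). ∎

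### 5.1 Existence of Minty solutions

We call a rank auction a *ladder auction* if there are functions $h$ and $\pi_1,\dots,\pi_{n-1}$ such that the bidder of rank $k$ pays
$$p_k(b,y)=h(y)+\sum_{l=k}^{n-1}\pi_l(y_l). \tag{14}$$
Each step up the ranking then has a price that depends only on the bid being overtaken. VCG is the case $h=0$ and $\pi_l(y_l)=a_ly_l$.

**Theorem 5.1.** *Consider a rank auction.*

*(a) Let $\beta^*$ be a local symmetric Minty solution and $\bar b=\beta^*(1)$. For bids in $[0,\bar b]$, a bidder's payment at a given rank does not depend on her own bid. Moreover, for all $x\in(0,1)$ and all distributions $\mu^-$ on $[0,\beta^*(x)]$ and $\mu^+$ on $[\beta^*(x),\bar b]$,*
$$\sum_kw_k(F(x))\,\bar\tau_k(\beta^*(x);\mu^+,\mu^-)=a(F(x))\,x. \tag{15}$$

*(b) If, in addition, a single item is sold and losers pay nothing, then on these bids the winner pays $(\beta^*)^{-1}(y_1)$. The auction is thus a second-price auction with relabeled bids.*

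*(c) Suppose that local symmetric Minty solutions exist for $\max\{1,n-2\}$ priors, no two of whose distribution functions agree at any point of $(0,1)$. Then (14) holds on the common range of these solutions.*

*(d) Conversely, in a ladder auction with nondecreasing $\pi_l$, every symmetric BNE in $\mathcal B$ solves Problem 2.*

*Proof.* (a) Take an open neighborhood on which the local condition holds, and a test function $\beta$ in it. If $I\subset(0,1)$ is short enough, the staircases of Lemma 5.2 remain test functions for every $\lambda$. Letting $N\to\infty$ in (3) gives
$$DU(\beta)[\beta-\beta^*]+\lambda\int_I\frac{J_\beta}{\beta'}(\beta-\beta^*)\,\mathrm dF\le0 .$$
Let $\lambda\to\infty$. Since $I$ is an arbitrary short interval,
$$J_\beta(x)\big(\beta(x)-\beta^*(x)\big)\le0\qquad\text{for all }x\in(0,1). \tag{16}$$
If $\beta(x)=\beta^*(x)$, we may add a small bump of either sign at $x$ and pass to the limit in (16). This gives $J_\beta(x)=0$. In particular, $J_{\beta^*}\equiv0$.

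Next test (3) with $\beta^*-t\zeta$, where $\zeta\ge0$ is smooth with compact support. Dividing by $t$ and letting $t\downarrow0$ yields $\int\zeta M_{\beta^*}\,\mathrm dF\le0$. Hence $M_{\beta^*}=0$. Equilibrium bids have full support in $[0,\bar b]$ and $\partial_bp_k\ge0$, so $\partial_bp_k=0$ there.

To prove (15), let $\theta$ be a diffeomorphism of $[0,1]$ that fixes $x$ and is the identity near the endpoints. Define $\theta_t$ by
$$F\circ\theta_t^{-1}=(1-t)F+tF\circ\theta^{-1}.$$
Then $\theta_t(x)=x$, and $\theta_t\to\mathrm{Id}$ in $C^1$ as $t\to0$. Hence $\beta^*\circ\theta_t\to\beta^*$ in $V$, and $J_{\beta^*\circ\theta_t}(x)=0$ for small $t$.

The two conditional bid distributions are affine in $t$. So $J_{\beta^*\circ\theta_t}(x)$ is a polynomial in $t$, and it also vanishes at $t=1$. As $\theta$ varies, the resulting pairs $(\mu^+,\mu^-)$ are weakly dense among all pairs allowed in (15). Continuity of $\tau_k$ proves (15).

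For (b) and (c) we use polarization: if $\bar\tau_k(b;\mu^+,\mu^-)$ equals a constant $c$ for all $\mu^\pm$, then $\tau_k(y)=c$ whenever $y_k=b$. Indeed, let $\mu^\pm$ be mixtures of point masses at the other entries of $y$. The mean of $\tau_k-c$ is a polynomial in the weights, homogeneous in each of the two groups, so it vanishes identically. Its coefficient at the product of all weights is a positive multiple of $\tau_k(y)-c$.

(b) Here $a_1=1$, and $a_k=\tau_k=0$ for $k\ge2$. Thus (15) reads $\bar\tau_1=x$. Polarization gives $\tau_1(y)=(\beta^*)^{-1}(y_1)$. By (a), this is the winner's payment.

(c) Let $\bar b$ now be the smallest of the top bids. By (a), it suffices to show that $\tau_k(y)$ depends only on $y_k$, since summing over $k$ then gives (14). For $n=2$ there is nothing to prove.

For $n\ge3$, fix $b\in(0,\bar b)$. Let $x_l$ be the value that bids $b$ under the $l$-th prior $F_l$, and put $s_l=F_l(x_l)\in(0,1)$. These $n-2$ numbers are distinct. Otherwise (15) would give $x_l=x_{l'}$, and two priors would agree at that point.

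Now change $\mu^-$ while keeping $\mu^+$ fixed. The resulting change in $\sum_kw_k(s)\bar\tau_k(b;\mu^+,\mu^-)$ is a polynomial in $s$ of degree at most $n-2$. By (15), it vanishes at every $s_l$. It also vanishes at $s=0$, because $\bar\tau_{n-1}$ does not involve $\mu^-$. It is therefore zero, and no $\bar\tau_k$ depends on $\mu^-$.

The same argument with the root $s=1$ applies to $\mu^+$. Polarization gives $\tau_k(y)=\pi_k(y_k)$, and continuity extends this to the endpoints.

(d) In a ladder auction, $M_\beta=0$. At a BNE, deviations by small bumps of either sign give $J_{\beta^*}=0$. Hence, for every $\beta$,
$$J_\beta(x)=(n-1)f(x)\sum_kw_k(F(x))\big(\pi_k(\beta^*(x))-\pi_k(\beta(x))\big),$$
so $A_\beta(\beta-\beta^*)\le0$ almost everywhere. This proves (3) whenever (10) applies, in particular on all of $\mathcal B_{0+}$.

For general $\beta\in\mathcal B$, note that the integrand in (12) is $(n-1)f(z)\sum_kw_k(F(z))\big(a_kx-\pi_k(\beta(z))\big)$. Its derivative representation holds type by type, and we read the left side of (3) as the integral $\int A_\beta(\beta-\beta^*)\,\mathrm dF\in[-\infty,0]$ of these typewise derivatives. With this convention for $\beta\notin\mathcal B_{0+}$, the claim follows. ∎

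**Remark 5.1.** By (a), first-price, all-pay and pay-as-bid auctions have no local symmetric Minty solution for any prior. By (b), neither do $k$-th price auctions with $k\ge3$. In the generalized second-price auction, $\tau_k=\alpha_ky_k-\alpha_{k+1}y_{k+1}$ with $y_n=0$. If $n\ge3$ and $\alpha_2>0$, the left side of (15) depends on $\mu^-$, so this format is also excluded for every prior.

### 5.2 Weak Minty solutions and Lyapunov functions

The *weak Minty condition* of Diakonikolas et al. (2021) tolerates a violation proportional to the squared norm of the gradient. Bichler et al. (2023) run their algorithm in the Hilbert space $H^1(0,1)$. With the dual norm $\|\cdot\|_*$ of that space, the condition reads
$$DU(\beta)[\beta-\beta^*]\le\rho\,\|DU(\beta)\|_*^2. \tag{17}$$

Another relaxation replaces the squared distance to $\beta^*$ by a general functional $L$, defined near $\beta^*$ in $C[0,1]$. We call $L$ *smooth* if its directional derivatives have the form $\int\nabla L(\beta)\,d\;\mathrm dF$, where $\nabla L$ is continuous from $C[0,1]$ to $L^1$. This includes every continuously differentiable functional on $L^p$, $p<\infty$. The condition that $L$ does not increase along gradient play $\partial_t\beta=A_\beta$ is
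$$\int_0^1A_\beta\,\nabla L(\beta)\,\mathrm dF\le0. \tag{18}$$

**Theorem 5.2.** *Let a rank auction with $C^2$ payments have a symmetric BNE $\beta^*\in\mathcal B_\delta\cap C^1[0,1]$ with $\min(\beta^*)'>\delta$ and $M_{\beta^*}\not\equiv0$.*

*(a) For every $\rho\ge0$, inequality (17) fails at points of $\mathcal B_\delta$ arbitrarily close to $\beta^*$ in $W^{1,\infty}$.*

*(b) No smooth $L$ with a strict local minimum at $\beta^*$ satisfies (18) on a $V$-neighborhood of $\beta^*$ in $\mathcal B_{0+}$.*

For small $\delta$, the hypotheses hold in the first-price auction with any prior of Section 3.2 and any $n$.

*Proof.* Deviations by small bumps give $A_{\beta^*}=0$. Hence $J_{\beta^*}=M_{\beta^*}(\beta^*)'$ is positive near some $x_0\in(0,1)$.

(a) Fix a smooth $\zeta$ with values in $[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Put $\zeta_\sigma(x)=\zeta((x-x_0)/\sigma)$ and $\gamma=\beta^*+t\zeta_\sigma$. Below, $o(1)$ refers to letting first $t\downarrow0$ and then $\sigma\downarrow0$.

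The function $c=fJ_{\beta^*}/((\beta^*)')^2$ is continuous. By (11) and an expansion of $1/\gamma'$,
$$\|fA_\gamma+tc\,\zeta_\sigma'\|_{L^1}\le Ct\sigma+C_\sigma t^2 .$$
Since $\|\zeta_\sigma'\|_{L^1}$ does not depend on $\sigma$, it follows that $\|fA_\gamma+tc(x_0)\zeta_\sigma'\|_{L^1}=t\,o(1)$. Moreover,
$$\int\zeta_\sigma'\zeta_\sigma=0,\qquad\Big|\int\zeta_\sigma'd\Big|=\Big|\int\zeta_\sigma d'\Big|\le\sqrt{2\sigma}\,\|d\|_{H^1}.$$
Using the embedding $\|d\|_\infty\le C_0\|d\|_{H^1}$, we obtain
$$\|DU(\gamma)\|_*=t\,o(1),\qquad DU(\gamma)[\gamma-\beta^*]=t^2o(1).$$

Fix $\kappa>0$ with $\rho C_0^2\kappa<1$. Apply Lemma 5.2 to $\gamma$ on $I=[x_0-\sigma/2,x_0+\sigma/2]$, with $\lambda$ determined by $\lambda\int_IJ_\gamma/\gamma'\,\mathrm dF=\kappa t$. The term added in (13) is then a positive measure of mass $\kappa t$, supported where $\gamma-\beta^*=t$.

Weak-star convergence in $L^\infty$ implies convergence in $\|\cdot\|_*$, because $H^1$ embeds compactly into $L^1$. The staircases $\gamma_N$ therefore satisfy
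$$\lim_NDU(\gamma_N)[\gamma_N-\beta^*]=t^2(\kappa+o(1)),\qquad\lim_N\|DU(\gamma_N)\|_*\le t(C_0\kappa+o(1)).$$
By the choice of $\kappa$, (17) fails for small $\sigma$, smaller $t$ and large $N$. For fixed $\sigma$ we have $\lambda\to0$ as $t\to0$. So the slopes of these staircases are uniformly as close to $(\beta^*)'$ as we wish.

(b) Repeat the derivation of (16) with $\nabla L(\beta)$ in place of $\beta-\beta^*$. The limit $N\to\infty$ is valid because $\nabla L(\beta_N)\to\nabla L(\beta)$ in $L^1$. We obtain $J_\beta\nabla L(\beta)\le0$ almost everywhere, for all $\beta$ near $\beta^*$.

On a fixed interval around $x_0$, this gives $\nabla L(\beta)\le0$ for all $\beta$ sufficiently close to $\beta^*$. For small $\sigma$, the function $t\mapsto L(\beta^*+t\zeta_\sigma)$ is therefore nonincreasing for small $t\ge0$. So $\beta^*$ is not a strict local minimizer. ∎

### 5.3 Monotonicity

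The operator $DU$ is *quasi-monotone* if $DU(\beta)[\gamma-\beta]<0$ implies $DU(\gamma)[\gamma-\beta]\le0$. Monotone and pseudo-monotone operators have this property.

**Proposition 5.1.** *Suppose that $p_k(0,0)=0$ for all $k$. For every prior, $DU$ fails to be quasi-monotone on $\mathcal B_\delta$ for all sufficiently small $\delta$.*

*Proof.* Let $\beta(x)=\sigma x$. For small $\sigma$, all $\tau_k$ are close to zero, so $J_\beta>0$ on $[\frac14,\frac34]$. Choose disjoint closed intervals $I_1,I_2$ in this set. Take $\gamma\in\mathcal B_{0+}$ with $\gamma<\beta$ on $I_1$ and $\gamma>\beta$ on $I_2$, so close to $\beta$ that $J_\gamma>0$ on $[\frac14,\frac34]$.

Apply Lemma 5.2 to $\beta$ on $I_1$ and to $\gamma$ on $I_2$. For large $\lambda$ and then large $N$, (13) gives
$$DU(\beta_N)[\gamma_N-\beta_N]<0<DU(\gamma_N)[\gamma_N-\beta_N].$$
Both functions lie in $\mathcal B_\delta$ for all small $\delta$. ∎

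## 6 Examples

**A ladder auction that is not strategy-proof.** Let $n=3$ and $\alpha=(1,\frac12,0)$, with payments $p_1=\frac12y_1+y_2$, $p_2=y_2$ and $p_3=0$. For every prior,
$$\beta^*(x)=\frac{x}{2-F(x)}$$
lies in $\mathcal B_{1/2}$ and satisfies $J_{\beta^*}=0$. It is a BNE by (12), and it satisfies (3) on all of $\mathcal B_{0+}$ by Theorem 5.1(d). However, a bidder who barely beats the lowest opponent earns approximately $x/2-x/(2-F(x))<0$, and would prefer to be last. By Theorem 4.1, this equilibrium violates (1) even locally. Sharing a bid function thus strictly enlarges the class of auctions with a Minty solution.

**Condition (A3) is needed.** Take the second-price auction with two independent uniform values, and let bidder 1 additionally pay $(b_1-\frac12)(b_2-\frac12)$ to bidder 2. With $\beta^*=\mathrm{Id}$, this transfer adds $\mp(\mathbb E\beta_1-\frac12)(\mathbb E\beta_2-\frac12)$ to the two summands of (1). These terms cancel. Truthful bidding remains a Minty solution, but it is no longer optimal ex post.

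**Piecewise constant allocations are needed.** With the same values, let bidder $i$ win with probability $(1+b_i-b_j)/2$ and pay $b_i^2(1+b_j)/4$. Her marginal utility is $(x_i-b_i(1+b_j))/2$. The Jacobian of the two marginal utilities has a negative definite symmetric part on $[0,1]^2$, so the game is monotone. Its equilibrium $\beta^*(x)=(\sqrt3-1)x$ is therefore a Minty solution. Yet the ex-post best bid $x_i/(1+b_j)$ depends on the opponent's bid.

**Small gradients far from equilibrium.** In the first-price auction with two uniform bidders, apply Lemma 5.2 to $\beta(x)=4x/7$ with $I=[0,1]$ and $\lambda=1/3$. The limit in (13) is $-x/4+x/4=0$. The primitives of $A_{\beta_N}$ thus converge uniformly to zero, and $DU(\beta_N)\to0$ in the dual of $V$. These bid functions have slopes $2/7$ and $6/7$ and converge uniformly to $4x/7$, although the equilibrium is $x/2$.

## 7 Conclusions

The contrast that Bichler et al. (2023) found between first- and second-price auctions reflects a general fact. In a polyhedral auction, a regular equilibrium satisfies the Minty condition only if the auction is strategy-proof after relabeling its bids. A shared bid function admits more auctions, but requiring the condition across priors leaves only ladder auctions. For first-price payments, the weak Minty condition and smooth Lyapunov functions fail as well.

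These results concern sufficient conditions for convergence, and they do not imply that learning diverges. They use the linear structure of bid functions, so they do not transfer automatically to distributional strategies. Theorems 4.1, 5.1 and 5.2(b) also rely on arbitrarily small positive slopes, whereas Theorem 5.2(a) holds for a fixed slope bound. We leave open a classification for a fixed bound, and an extension of Theorem 4.1 to equilibria that pool types.
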